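# The Price of Representability of Time-of-Use Tariffs: Matching Bounds under Client Participation and Load Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the share of profit that a retailer loses by offering a time-of-use (ToU) tariff instead of one price per time step, when clients shift load and may refuse the offer. This *price of representability* was introduced, and estimated numerically, by Bulaich Mehamdi et al. For a class of competitive markets with linear supply cost, we prove that its exact order is

$$N^{-2}\,(B^{-\gamma}+\alpha).$$

Here $N$ counts price levels, $B$ counts subperiods, $\alpha$ measures flexibility, and the spectrum of the load profiles decays like $j^{-\gamma}$. The class has a common outside offer, unsaturated participation, Lipschitz prices, slack bounds, heterogeneity at every frequency and, if clients are flexible, a nearly constant outside margin. The result needs balanced period lengths, $B$ larger than a multiple of $N$, and a fine time grid. A polynomial algorithm attains this order, whereas projecting the pointwise optimum onto the schedules can lose arbitrarily many times more. For unrestricted populations of inflexible clients and a cost-plus outside offer, the retained share of profit can be exponentially small in the ratio of the cost range to $N$ times the margin. For smooth costs, equal lengths and slack price bounds, this exponent has the right order.

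## 1 Introduction

### 1.1 Context and motivation

A ToU tariff is simple in two ways: it has few price levels, and it changes price only a few times a day. A regulator who fixes these two numbers needs to know what each restriction costs.

Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet [BM+26] pose this question in a bilevel model where clients reshape their consumption and compare the offer with an outside option. They define the price of representability (PoR) as the relative profit gap between pointwise and ToU pricing. On French data their estimates range from 0.6% to 13.8%, increase with flexibility, and decrease when a third period is allowed. These figures come from local optimization, and they leave open what determines the gap.

Two mechanisms are at work. A coarse signal moves flexible load to the wrong hours, which we call *distortion*. It also overcharges some load profiles and undercharges others, and the undercharged clients are the ones most likely to subscribe, which we call *selection*. Distortion depends on the size of the pricing error. Selection depends only on the effect of that error on bills, and errors of opposite signs can cancel within a bill. We show that additional subperiods can produce this cancellation for a whole population at once, and we determine at what rate.

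### 1.2 Contribution

We work in the model of [BM+26], with prescribed period lengths and a linear supply cost.

- *Exact order.* Theorem 5.1 shows that $\mathrm{PoR}$ is within constant factors of $N^{-2}(B^{-\gamma}+\alpha)$ on every instance of the class described in the abstract. The constants depend neither on the number of clients nor on the number of time steps. Price levels reduce both sources of loss, and subperiods reduce selection.
- *Algorithm.* The upper bound is constructive (Theorem 4.2). It allows arbitrary outside options, consumption bounds and participation parameters. It needs polynomial spectral decay, room within the price bounds, and enough subperiods to follow the variation of the price being approximated.
- *Rounding by projection.* For inflexible clients in the same class, and a pointwise optimum with distinct entries and a bounded number of peaks, the rounding method of [BM+26] loses at least a constant times $(B/N)^\gamma$ times the optimal loss (Corollary 5.2).
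- *Few subperiods.* With two periods, real-valued boundaries and slack price bounds, one linear program matches the first $S$ harmonics of a price using $S$ off-peak windows. Nothing is lost on inflexible clients whose loads contain only these harmonics (Theorem 4.3).
- *Arbitrary populations.* Without a spectral hypothesis, selection alone can remove all but an exponentially small share of the profit, whatever the number of subperiods (Theorem 5.3).

### 1.3 Related Work

1. *Efficiency of simple tariffs.* Hogan [Hog14] and Jacobsen et al. [JKSB20] measure the welfare loss of coarse prices by regression residuals, and Astier [Ast21] designs second-best rate schedules. Their loss is the counterpart of our distortion term. Quadratic losses from a finite number of classes appear in Wilson [Wil89]. Jin and Li [JL26] obtain a loss of order $1/N$ from $N$ posted prices in a model with scarce inventory.

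2. *Voluntary participation.* The selection mechanism is Akerlof's [Ake70], and MacKie-Mason [Mac90] analysed optional ToU rates. The participation rule comes from the quadratic regularization of Jacquet et al. [JAAG24]. Proposition 3.3 is close in spirit to the optimality of cost-plus tariffs under random participation [AV01, RS02]. For the present model, the only previous bound we know is the Lipschitz estimate of [BM+26], which is linear in the distance to the pointwise optimum.

3. *Rounding with few switches.* Stromquist and Woodall [SW85] cut a common fraction of several measures using few intervals, and sum-up rounding [SBD12] plays a similar role in optimal control. Our algorithm borrows four ideas:
   - rounding along linear dependencies [BF81];
   - the sparsity of total variation minimizers [FJ75];
   - the repeated subdivision of undecided intervals [AG21];
   - geometrically shrinking stages, as in partial colouring [Spe85].

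   We combine them so that period lengths are exact and the number of switches carries no logarithmic factor. Theorem 4.3 is an application of the classical Markov moment argument [KN77].

| Reference | Clients may refuse? | Loss considered | Type of result |
|---|---|---|---|
| [Hog14, JKSB20] | No | Welfare | Regression formula |
| [BM+26] | Yes | Profit | Numerical estimates, Lipschitz bound |
| This work | Yes | Profit | Matching bounds in $N$, $B$, $\alpha$ on a class of markets |

*Table 1: Results on the loss caused by ToU pricing.*

Section 2 recalls the model. Section 3 studies the profit and proves the lower bound. Section 4 constructs tariffs, Section 5 derives the price of representability, and Section 6 discusses limitations.

## 2 Electricity pricing model

Time steps are indexed cyclically by $t\in\{1,\dots,T\}$. We measure time in days and loads as powers, and accordingly set

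$$\langle u,v\rangle=\frac1T\sum_t u_tv_t,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\frac1T\sum_t|u_t| .$$

We write $\bar u$ for the mean of $u$, $u^\circ=u-\bar u$, and $\operatorname{osc}u=\max u-\min u$. A *jump* of $u$ is an index $t$ with $u_{t+1}\ne u_t$. We call $u$ *$\kappa$-Lipschitz* if $|u_{t+1}-u_t|\le\kappa/T$ for all $t$. The projection of a real number onto $[0,1]$ is denoted by $\operatorname{clip}$.

### 2.1 Retailer's optimization problem

The retailer buys at the unit costs $c$ and announces a price $p\in\mathcal P=[p^{\rm lb},p^{\rm ub}]^T$. The monetary unit is chosen so that costs and price bounds lie in $[0,1]$. If client $k$, of weight $w_k>0$, consumes $x_k(p)$ and participates at level $y_k(p)$, the profit is

$$F(p)=\sum_{k=1}^K w_kF_k(p),\qquad F_k(p)=\langle p-c,x_k(p)\rangle\,y_k(p).$$

The pointwise optimum is $F^\star_{\rm pw}=\max_{\mathcal P}F$.

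### 2.2 Client's optimization problem

Client $k$ has a baseline $x_k^0$, bounds $0\le x_k^{\rm lb}\le x_k^0\le x_k^{\rm ub}$, and the feasible set

$$\mathcal X_k=\{x:\ x_k^{\rm lb}\le x\le x_k^{\rm ub},\ \bar x=\bar x_k^0\}.$$

Its value for the offer is

$$V_k(p)=\min_{x\in\mathcal X_k}\ \langle p,x\rangle+\frac{\|x-x_k^0\|^2}{2\alpha_k},$$

and its outside option has value $V_k^0$. The best response, derived in [BM+26, Theorem 3.1], is

$$x_k(p)=\Pi_{\mathcal X_k}(x_k^0-\alpha_kp),\qquad y_k(p)=\operatorname{clip}\big(\beta_k(V_k^0-V_k(p))\big),$$

where $\beta_k>0$ and $\Pi$ is the Euclidean projection. We also allow *inflexible* clients, with $\alpha_k=0$, $x_k(p)=x_k^0$ and $V_k(p)=\langle p,x_k^0\rangle$.

Dividing the loads, $\alpha_k$ and $V_k^0$ by the daily energy of client $k$, and multiplying $\beta_k$ and $w_k$ by it, leaves $F$ unchanged. We therefore assume $\bar x_k^0=1$. After rescaling $F$, we also assume $\sum_kw_k=1$. Set

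$$\alpha=\max_k\alpha_k,\qquad\beta=\max_k\beta_k,\qquad\rho=\max_{k,t}x^{\rm ub}_{t,k}.$$

Heterogeneity is described by the quadratic form

$$\|e\|_\Sigma^2=\sum_kw_k\langle e,x_k^0\rangle^2 ,$$

the mean squared change in baseline bills caused by a price change $e$. Its eigenvalues with respect to $\langle\cdot,\cdot\rangle$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\psi_1,\psi_2,\dots$.

### 2.3 Feasible pricing strategies

Fix $N\ge2$ and positive integers $L_1,\dots,L_N$ with sum $T$ and maximum $L_{\max}$. A schedule $h$ assigns $L_n$ time steps to period $n$. Price levels belong to

$$\mathcal Q=\{q:\ p^{\rm lb}\le q_1\le\dots\le q_N\le p^{\rm ub}\},$$

and $p(q,h)$ charges $q_n$ during period $n$. A *subperiod* is a maximal cyclic interval assigned to one period.

Let $\mathcal H_B$ be the set of schedules with at most $B$ subperiods in total. When $F^\star_{\rm pw}>0$, define

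$$\mathrm{PoR}(B)=1-\frac{\max_{\mathcal Q\times\mathcal H_B}F(p(q,h))}{F^\star_{\rm pw}} .$$

The set $\mathcal H$ of [BM+26] allows $S_n$ subperiods for period $n$. Two subperiods of the same period are never adjacent, so

$$\mathcal H_{2\min_nS_n}\subseteq\mathcal H\subseteq\mathcal H_{\sum_nS_n}.\tag{1}$$

For two periods with $S_1=S_2$, the three sets coincide.

## 3 Mathematical properties and lower bound

For $p\in[0,1]^T$, let $\omega(p)=\|(p-c)^\circ\|\le1$ and

$$M_k=V_k^0-V_k(c),\qquad v_k(p)=V_k(p)-V_k(c),\qquad d_k(p)=v_k(p)-\langle p-c,x_k(p)\rangle .$$

Thus $M_k$ is the surplus available, $v_k$ is the part that the client gives up, and $d_k$ is the part wasted by distortion. In these terms,

$$F_k=(v_k-d_k)\operatorname{clip}\big(\beta_k(M_k-v_k)\big).\tag{2}$$

**Lemma 3.1.** *Let $p,p'\in[0,1]^T$, $e=p'-p$ and $s=V_k(p')-V_k(p)$. Then:*

1. $\|x_k(p')-x_k(p)\|\le\alpha\|e^\circ\|$ *and* $0\le\langle e,x_k(p)\rangle-s\le\frac\alpha2\|e^\circ\|^2$;
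2. $\min e\le s\le\max e$ *and* $|s-\langle e,x_k^0\rangle|\le\frac\alpha2\|e^\circ\|$;
3. $0\le d_k(p)\le\frac\alpha2\omega(p)^2$.

*Proof.* Adding a constant to $p$ does not change $x_k(p)$, and projections are nonexpansive. The function $V_k$ is concave with gradient $x_k$, by Danskin's theorem, so

$$s=\int_0^1\langle e,x_k(p+\tau e)\rangle\,d\tau .$$

Differences of feasible loads have mean zero, and item 1 follows. For item 2, loads are nonnegative with mean one, and $\|x_k(u)-x_k^0\|\le\alpha\|u^\circ\|\le\alpha/2$ for $u\in[0,1]^T$. Item 3 is item 1 with $p'=c$. ∎

The next result separates selection from distortion. Put

$$\chi_k=\max\{0,\ \beta_kM_k-1,\ -\beta_kM_k\},\qquad\chi^2=\sum_kw_k\chi_k^2 .$$

In particular, $\chi=0$ when $0\le\beta_kM_k\le1$ for all $k$.

**Proposition 3.2.** *For every $p\in\mathcal P$ there is an explicit vector $g$ with $\|g\|_\infty\le2\rho$ such that, whenever $p+e\in\mathcal P$ and $\|e\|_\infty\le\Delta$,*

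$$F(p)-F(p+e)\le-\langle g,e\rangle+2\beta\|e\|_\Sigma^2+2\chi\|e\|_\Sigma+2(1+\beta)\,\alpha\Delta\big(\Delta+\omega(p)+\chi\big).$$

*Proof.* Fix $k$ and write $\omega=\omega(p)$. Primes denote values at $p+e$, and $s=v_k'-v_k$. With $\varphi(v)=v\operatorname{clip}(\beta_k(M_k-v))$, formula (2) gives

$$F_k-F_k'=\varphi(v_k)-\varphi(v_k+s)+d_k'y_k'-d_ky_k .$$

- *The function $\varphi$.* It is piecewise quadratic, with second derivative at least $-2\beta_k$ on each piece. Its slope jumps by $1-\beta_kM_k$ at $M_k-1/\beta_k$ and by $\beta_kM_k$ at $M_k$. At most one of these jumps is negative, and its size is then $\chi_k$. All slopes lie in $[-1-\chi_k,2+\chi_k]$. Let $\theta_k$ be the projection onto $[-2,2]$ of the right derivative at $v_k$. Then
$$\varphi(v_k)-\varphi(v_k+s)\le-\theta_ks+\beta_ks^2+2\chi_k|s|.\tag{3}$$

- *The increment $s$.* Lemma 3.1 gives $-\theta_ks\le-\theta_k\langle e,x_k\rangle+\alpha\Delta^2$. It also gives $|s-\langle e,x_k^0\rangle|\le\min\{\alpha\Delta/2,\,2\Delta\}$. Hence
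$$|s|\le|\langle e,x_k^0\rangle|+\alpha\Delta/2,\qquad s^2\le2\langle e,x_k^0\rangle^2+2\alpha\Delta^2 .$$

- *The distortion.* We have
$$d_k'-d_k=s-\langle e,x_k\rangle-\langle p+e-c,\,x_k'-x_k\rangle\le\alpha\Delta(\Delta+\omega).$$
Since $|y_k'-y_k|\le\beta\Delta$ and $d_k\le\alpha\omega/2$, we get $d_k'y_k'-d_ky_k\le\alpha\Delta(\Delta+\omega)+\beta\alpha\Delta\omega/2$.

Set $g=\sum_kw_k\theta_kx_k(p)$, sum with the weights $w_k$, and apply the Cauchy–Schwarz inequality. ∎

A lower bound on the PoR requires knowledge of the pointwise optimum. We obtain it when all clients have the same outside offer.

**Assumption 1** (Common outside offer). There are $p^0\in[0,1]^T$ and $\eta\in(0,1]$ such that $V_k^0=V_k(p^0)$ and $\eta\le\beta_k(p_t^0-c_t)\le1$ for all $k$ and $t$. The midpoint $\hat p=(c+p^0)/2$ belongs to $\mathcal P$.

Under this assumption, write

$$m=\min_t(p^0_t-c_t),\qquad\hat\omega=\omega(\hat p),\qquad F^+=\sum_kw_k\frac{\beta_kM_k^2}{4},\qquad\ell_k(p)=\frac{\beta_kM_k^2}{4}-F_k(p).$$

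Lemma 3.1 gives $m\le M_k\le1$ and $\eta\le\beta_kM_k\le1$. Hence $\chi=0$ and $\eta m/4\le F^+\le1/4$.

**Proposition 3.3.** *Under Assumption 1, every $p\in\mathcal P$ satisfies*

$$\ell_k(p)\ge\frac\eta{16}\min\{m,d_k(p)\},\qquad\ell_k(p)\ge\frac{\eta m}9\Big(v_k(p)-\frac{M_k}2\Big)^2.\tag{4}$$

*Moreover, $0\le v_k(\hat p)-M_k/2\le\alpha\hat\omega^2/2$, and*

$$F^+-\tfrac12\alpha\hat\omega^2\le F(\hat p)\le F^\star_{\rm pw}\le F^+ .$$

*Proof.* We drop the index $k$ from $M,v,d,\ell$. If $F_k\le0$, then $\ell\ge\eta m/4$, and (4) holds because $|v-M/2|\le3/2$. If $F_k>0$, then $0<v<M$. For every $v\in[0,M]$, formula (2) reads

$$\ell=\beta_k\big[(v-M/2)^2+d\,(M-v)\big].\tag{5}$$

This gives the second inequality in (4), since $\beta_k\ge\eta$. For the first, either $M-v\ge M/4$ and $\ell\ge\eta d/4$, or $v-M/2>M/4$ and $\ell\ge\eta m/16$. In particular, $F\le F^+$.

Apply Lemma 3.1(1) at $\hat p$ with $p'=c$ and with $p'=p^0$, and average. This gives the bound on $v(\hat p)-M/2$. Also $v(\hat p)\le M$, because $\hat p\le p^0$. At $\hat p$, each term in the bracket of (5) is therefore at most $M\alpha\hat\omega^2/4$, so $\ell(\hat p)\le\alpha\hat\omega^2/2$. ∎

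Let $\tilde e(j)=T^{-1}\sum_te_t\exp(-2\pi\mathrm ijt/T)$, for $-T/2<j\le T/2$, denote the Fourier coefficients of $e$.

**Assumption 2** (Non-degeneracy). There are $\kappa>0$ and $\gamma>1$ such that:

1. $\hat p$ is $\kappa$-Lipschitz and $\operatorname{osc}\hat p\ge\eta$;
2. $\|e\|_\Sigma^2\ge\eta\sum_j(1+|j|)^{-\gamma}|\tilde e(j)|^2$ for all $e$;
3. clients of total weight at least $\eta$ have $\alpha_k=\alpha$ and $x_k^{\rm lb}+\alpha\le x_k^0\le x_k^{\rm ub}-\alpha$;
4. either $\alpha=0$ or $\hat\omega\le\eta^3Q/12$, where $Q=\frac\eta{8N}\sqrt{\frac{\eta}{2\kappa}}$.

Item 4 always holds for the cost-plus offer $p^0=c+m$. For the offer $p^0=(1+\xi)c$ used in [BM+26], it holds when $\xi N$ is below a constant depending only on $\eta$ and $\kappa$.

**Example 3.4.** Let each baseline be proportional to $1+\mathbf 1_I$: a constant load, plus an appliance running during a cyclic interval $I$ of uniform start and uniform length. The form $\Sigma$ is diagonal in the Fourier basis. For $j\neq0$, the mean of $|\tilde{\mathbf 1}_I(j)|^2$ is $1/(2T^2\sin^2(\pi j/T))$, which is of order $j^{-2}$. Normalizing the daily energies changes this by bounded factors. Item 2 therefore holds with $\gamma=2$ for small $\eta$, and $\lambda_j=O(j^{-2})$, uniformly in $T$.

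**Theorem 3.5** (Lower bound). *Under Assumptions 1 and 2, we have $\eta m/8\le F^\star_{\rm pw}\le1/4$. There is $C=C(\eta,m,\kappa,\gamma)$ such that, if $N\le B\le T/C$, every $p\in\mathcal P$ with at most $N$ values and at most $B$ jumps satisfies*

$$F^\star_{\rm pw}-F(p)\ge C^{-1}N^{-2}(B^{-\gamma}+\alpha).$$

*Proof.* Let $e=p-\hat p$ and $\delta=\eta/(8N)$. The constant $C$ may grow from line to line.

*Step 1: few levels force a pricing error.* Fix any $N$ real numbers. Removing their $2\delta$-neighbourhoods from $[\min\hat p,\max\hat p]$ leaves a set of measure at least $\eta/2$. Each point of that set is within $\kappa/(2T)\le\delta$ of some $\hat p_t$, and each $t$ accounts for a length of at most $\kappa/T$. Hence, for at least $\eta T/(2\kappa)$ steps $t$, the value $\hat p_t$ is at distance at least $\delta$ from all $N$ numbers. Applied to the values of $p-\bar e$, this gives

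$$\|e^\circ\|\ge Q.\tag{6}$$

*Step 2: few jumps make the error visible in bills.* Set $a=\lceil\gamma/2\rceil$ and $b=\lfloor\eta T/(16\kappa aB)\rfloor\ge1$. Let $\mathsf A$ be the moving average over $b$ consecutive steps, applied $a$ times.

We have $(\mathsf Ap)_t=p_t$ except at no more than $abB\le\eta T/(16\kappa)$ steps. Moreover, $\|\mathsf A\hat p-\hat p\|_\infty\le\kappa ab/T\le\delta/2$, because $B\ge N$. Step 1, applied to the values of $p$, now shows that $|(\mathsf Ae)_t|\ge\delta/2$ at $\eta T/(4\kappa)$ steps or more. Thus $\|\mathsf Ae\|^2\ge Q^2/8$.

The squared modulus of the Fourier multiplier of $\mathsf A$ at frequency $j$ is at most

$$\min\Big\{1,\frac T{2b|j|}\Big\}^{2a}\le\Big(\frac Tb\Big)^\gamma(1+|j|)^{-\gamma}.$$

By Parseval's identity and item 2 of Assumption 2,

$$\|e\|_\Sigma^2\ge\eta\,(b/T)^\gamma\|\mathsf Ae\|^2\ge C^{-1}N^{-2}B^{-\gamma}.\tag{7}$$

*Step 3: both errors cost profit.* Let $\ell=F^+-F(p)=\sum_kw_k\ell_k(p)$. If $\alpha=0$, then $F^\star_{\rm pw}=F^+$ and $v_k(p)-M_k/2=\langle e,x_k^0\rangle$, so (4) and (7) conclude.

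Suppose $\alpha>0$. Item 3 forces $\alpha\le1$. The clients it describes satisfy $x_k(u)=x_k^0-\alpha u^\circ$ on $[0,1]^T$, so $d_k(p)=\alpha\,\omega(p)^2/2$ for them. By (6) and item 4, $\omega(p)\ge\|e^\circ\|-\hat\omega\ge\|e^\circ\|/2$. The first inequality in (4) yields

$$\ell\ge\frac{\eta^2}{16}\min\Big\{m,\frac{\alpha\|e^\circ\|^2}8\Big\}\ge\frac{\eta^2m}{128}\,\alpha\|e^\circ\|^2.\tag{8}$$

Assumption 1 gives $0\le\hat p-c\le m/(2\eta)$, so $\hat\omega\le m/(4\eta)$. Together with item 4 and $Q\le1$, this gives

$$\alpha\hat\omega^2\le\min\{\eta^2m/48,\ \alpha\eta^2Q^2/144\}.$$

By (6) and (8), it follows that $\alpha\hat\omega^2\le\ell$. Proposition 3.3 then gives $F^\star_{\rm pw}\ge\eta m/8$ and $F^\star_{\rm pw}-F(p)\ge\ell/2$.

Finally, by Lemma 3.1(2) and Proposition 3.3,

$$\big|v_k(p)-M_k/2-\langle e,x_k^0\rangle\big|\le\tfrac\alpha2\big(\|e^\circ\|+\hat\omega^2\big)\le\alpha\|e^\circ\| .$$

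With (4) and (8), this implies $\|e\|_\Sigma^2+\alpha\|e^\circ\|^2\le C\ell$. The theorem follows from (6) and (7). ∎

## 4 Solution methods

We now convert a given price $p$ into a ToU tariff. Assumptions 1 and 2 are not in force unless stated. We first choose price levels compatible with the prescribed lengths, and then round each $p_t$ to one of its two neighbouring levels.

### 4.1 Choice of the price levels

Let $\mathcal T=\{\sum_{n>i}L_n:\ 0\le i\le N\}$. This set contains $0$ and $T$, and its gaps are at most $L_{\max}$.

**Definition 1.** A *ladder* for $p$ is a sequence $z_0<\dots<z_J$, with $z_0\le\min p$ and $\max p\le z_J$, such that

$$\sum_t\operatorname{clip}\frac{p_t-z_{j-1}}{z_j-z_{j-1}}\in\mathcal T\qquad(1\le j\le J).\tag{9}$$

Its *mesh* is $\Delta=\max_j(z_j-z_{j-1})$. Let $\zeta:[0,J]\to[z_0,z_J]$ be the piecewise affine interpolation of $j\mapsto z_j$, and set $f_t=\zeta^{-1}(p_t)$. The *variation* of the ladder is $W=\sum_t|f_{t+1}-f_t|$.

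**Lemma 4.1.** *Let $p$ be nonconstant.*

1. *Let $0<\vartheta<1$ with $\vartheta T\in\mathcal T$, and set $\Delta=\max\{\frac{\bar p-\min p}\vartheta,\frac{\max p-\bar p}{1-\vartheta}\}$. Then $z_0=\bar p-\vartheta\Delta$ and $z_1=z_0+\Delta$ form a ladder.*
2. *If $p$ is $\kappa$-Lipschitz and $L_{\max}\le2T/3$, one can construct a ladder with*
$$\Delta\le30\kappa L_{\max}/T,\qquad J\le N,\qquad W\le\max\{N,\ \kappa/\operatorname{osc}p\}.$$
*It is contained in $[\min p-\Delta,\max p+\Delta]$.*

*Proof.* In item 1, all entries of $p$ lie in $[z_0,z_1]$, and the sum (9) equals $\vartheta T$.

For item 2, put $\delta=\kappa L_{\max}/T$. If $\operatorname{osc}p<5\delta$, apply item 1 with some $\vartheta\in[1/6,5/6]$, which exists because $L_{\max}\le2T/3$. Then $\operatorname{osc}p\le\Delta\le30\delta$ and $W\le\kappa/\Delta$.

Otherwise, let $\Phi(z)=\#\{t:p_t>z\}$. The sum (9) is the average of $\Phi$ over $[z_{j-1},z_j]$. Every interval $(z,z+\kappa/T]$ inside the range of $p$ contains an entry of $p$. Hence

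$$\Phi(z)-\Phi(z+\delta)\ge L_{\max}\qquad(\min p\le z\le\max p-\delta).\tag{10}$$

Start from $z_0=\min p$, and suppose that $\max p-z_j\ge8\delta$. By (10), the average of $\Phi$ over $[z_j,z]$ drops by at least $L_{\max}$ as $z$ moves from $z_j+\delta$ to $z_j+3\delta$. By continuity it meets $\mathcal T$, which defines $z_{j+1}$.

This process stops with $D=\max p-z_j\in[5\delta,8\delta)$. By (10), $\Phi(\max p-u)\ge\lfloor u/\delta\rfloor L_{\max}$ for $0\le u\le D$. So the average $\phi$ of $\Phi$ over $[z_j,\max p]$ is at least $2L_{\max}$. As $z$ moves from $z_j+D$ to $z_j+2D$, the average over $[z_j,z]$ decreases from $\phi$ to $\phi/2$. It again meets $\mathcal T$, which defines the last level.

Each interval of this ladder has length at most $16\delta$ and covers a length at least $\delta$ of the range of $p$. Both $J$ and $W$ are therefore at most $\kappa/\delta=T/L_{\max}\le N$. ∎

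### 4.2 Choice of the schedule

We round $f$ to an integer vector while preserving the *masses*

$$\sum_t\operatorname{clip}(f_t-j+1),\qquad1\le j\le J,$$

which are the integers in (9). A *fractional run* is a maximal cyclic interval on which $f$ has a constant non-integer value. Each stage protects half as many principal components as the previous one. The added error remains small because the undecided part of the day shrinks faster.

**Algorithm 1** (Spectral rounding). The inputs are $p$, a ladder, the vector $g$ of Proposition 3.2, an integer $A\ge4$, and $R=2^I\le T$. Put $R_i=R/2^i$ and $\mathcal U_i=\{g,\psi_1,\dots,\psi_{R_i-1}\}$.

1. *Flatten.* While $f$ has more than $R+J$ fractional runs, choose a nonzero direction that is constant on each fractional run, vanishes elsewhere, and preserves the masses and $\langle u,\zeta(f)\rangle$ for all $u\in\mathcal U_0$. Orient it so that the total variation of $f$ does not increase. Move until a run reaches an integer or the value of a neighbour.

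2. For $i=0,\dots,I$, as long as the number $\nu_i$ of non-integer entries is positive:
   - *Cut.* Divide each fractional run into *cells* of length $\lceil\nu_i/(AR_i)\rceil$, the last one possibly shorter.
   - *Adjust.* Change the common value on each cell so that the sum over the cell is rounded up or down to an integer, preserving the masses.
   - *Select.* A cell of length $l$ now has a value $j-1+s/l$, with $s\in\{0,\dots,l\}$. Its *patterns* are the $l$ cyclic shifts, within the cell, of the vector with $s$ consecutive entries $j$ and all other entries $j-1$. Replace each cell by a convex combination of its patterns, preserving $\langle u,\zeta(f)\rangle$ for all $u\in\mathcal U_i$. Take a basic feasible solution of this linear system in the weights.
   - If $i=I$ and some cell uses two patterns, keep the one with the larger value of $\langle g,\zeta(f)\rangle$.

3. *Label.* Sort the time steps by $f_t$, breaking ties by $t$. Give the first $L_1$ to period 1, the next $L_2$ to period 2, and so on. Charge the price $p'=\zeta(f)$.

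**Theorem 4.2** (Upper bound). *Suppose that $\lambda_j\le\Lambda j^{-\gamma}$ for all $j$, with $\gamma>0$. Let $p\in\mathcal P$ have a ladder contained in $[p^{\rm lb},p^{\rm ub}]$. There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. If $C_\gamma(W+J+N)\le B\le T$, then Algorithm 1, with suitable $A$ and $R$, returns $(q,h)\in\mathcal Q\times\mathcal H_B$ such that*

$$F(p)-F(p(q,h))\le2\beta\sigma^2+2\chi\sigma+2(1+\beta)\,\alpha\Delta\big(\Delta+\omega(p)+\chi\big)+\frac{2\rho\Delta B}T,$$

*where*

$$\sigma=\Delta\Big(C_\gamma\sqrt\Lambda\,B^{-\gamma/2}+\frac{\rho B}T\Big).$$

*Given the eigenvectors $\psi_j$, the number of arithmetic operations is polynomial in $K$ and $T$.*

*Proof.* Take $A=\lceil2^{\gamma+3}\rceil$ and $C_\gamma\ge16A+96$. Let $R$ be the largest power of two not exceeding $B/(16A+96)$.

*The operations are well defined.* Flattening imposes at most $R+J$ linear equations on more than $R+J$ unknowns. The total variation is affine along the chosen direction until the move stops. Each move reduces the number of fractional runs, so there are at most $T$ moves.

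Since the masses are integers, the entries lying in $(j-1,j)$ have an integer sum. The sums over the corresponding cells can therefore be rounded with their total unchanged.

In the selection step, uniform weights are feasible, because $\zeta$ is affine on $[j-1,j]$. All patterns of a cell have the same sum, so the masses are preserved. The system has at most $T$ unknowns, one equation per cell, and at most $R_i$ further equations. A basic solution has at most $R_i$ more positive weights than there are cells. Hence at most $R_i$ cells mix several patterns, and these cells use at most $2R_i$ patterns in total. Since $R_I=1$, the final vector $f$ is integral. All steps reduce to polynomially many Gaussian eliminations.

*The tariff has the prescribed lengths.* At the end, $\#\{t:f_t\ge j\}$ is the $j$-th mass and belongs to $\mathcal T$. So $f$ is constant on each period and nondecreasing in the period index. Thus $p'=p(q,h)$ with $q\in\mathcal Q$.

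Integer entries never move, and every other entry stays in its initial closed unit interval. Consequently, $e=p'-p$ satisfies $\|e\|_\infty\le\Delta$.

*Number of subperiods.* A pattern has at most two jumps inside its cell, so stage $i$ leaves at most $5R_i$ fractional runs. The number of cells at stage $i$ exceeds the number of fractional runs by at most $AR_i$. The total number $Z$ of cells over all stages therefore satisfies

$$Z\le(R+J)+10R+2AR .$$

Consider a jump of the final vector. If both entries were integers after flattening, it is one of at most $W$ such jumps. Otherwise, take the last stage at which either entry belonged to a cell. The jump lies at an end of that cell, or is a jump of a pattern with positive weight. There are at most $2Z$ cell ends and at most $Z+2R$ such patterns.

Labelling adds at most $N-1$ changes of period, and possibly one between steps $T$ and $1$. The number of subperiods is thus at most

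$$W+4Z+4R+N\le W+N+4J+(8A+48)R\le B .$$

In particular, $Z\le B$.

*Error in the bills.* If the cells of stage $i$ have length one, then $\nu_{i+1}=0$. Otherwise their length is at most $2\nu_i/(AR_i)$, so $\nu_{i+1}\le2\nu_i/A$. In both cases, $\nu_i\le(2/A)^iT$.

Write $e=e_*+\sum_ie_i+r$. Here $e_*$ is the price change due to flattening, $e_i$ is the change due to selection at stage $i$ (including the final choice), and $r$ collects the adjustments. Each adjustment changes the sum over a cell by less than one, so $\|r\|_1\le\Delta B/T$.

The vector $e_i$ is orthogonal to $\psi_1,\dots,\psi_{R_i-1}$, is bounded by $\Delta$, and has at most $\nu_i$ nonzero entries. Therefore

$$\|e_i\|_\Sigma^2\le\lambda_{R_i}\Delta^2(2/A)^i\le4^{-i}\Lambda R^{-\gamma}\Delta^2 .$$

Likewise, $\|e_*\|_\Sigma^2\le\Lambda R^{-\gamma}\Delta^2$. Since $\|r\|_\Sigma\le\rho\|r\|_1$ and $R>B/(32A+192)$,

$$\|e\|_\Sigma\le3\Delta\sqrt\Lambda\,R^{-\gamma/2}+\rho\Delta B/T\le\sigma$$

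for $C_\gamma$ large enough. By construction, $\langle g,e-r\rangle\ge0$, so $-\langle g,e\rangle\le2\rho\Delta B/T$. Proposition 3.2 concludes. ∎

### 4.3 Two periods with few subperiods

The constant $C_\gamma$ is too large for the French format, which has two off-peak windows. For that size we replace principal components by harmonics. Let $\mathcal E_S$ be the space of trigonometric polynomials of degree at most $S$, sampled at the $T$ steps.

A tariff has *free boundaries* if it may switch at arbitrary real instants, the price of a step being the time average over that step. This is the relaxed model of [BM+26] without its minimum subperiod length.

**Theorem 4.3.** *Let $N=2$ and $1\le S<T/2$. Let $p$ be nonconstant, and suppose that its ladder from Lemma 4.1(1) lies within the price bounds. One linear program yields a tariff $p'$ with free boundaries, the prescribed lengths and at most $S$ off-peak windows, such that*

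$$p'-p\perp\mathcal E_S,\qquad\|p'-p\|_\infty\le\Delta .$$

*Changing at most $2S$ entries of $p'$ gives a tariff with schedule in $\mathcal H_{2S}$. If all clients are inflexible, then:*

1. *$F(p')=F(p)$ whenever all baselines lie in $\mathcal E_S$, for any outside options;*
2. *under Assumption 1 and for $p=\hat p$, we have $F^\star_{\rm pw}-F(p')\le\beta\Delta^2\lambda_S^\perp$, where $\lambda_S^\perp$ is the largest eigenvalue of $\Sigma$ restricted to $\mathcal E_S^\perp$.*

*Proof.* Let $\vartheta=L_2/T$. Minimize $\delta$ over the pairs $(u,\delta)$ such that

$$0\le u\le\delta,\qquad\bar u=\vartheta\delta,\qquad\tilde u(j)=\tilde p(j)\quad(1\le j\le S).$$

The pair $(p-z_0,\Delta)$ is feasible, so an optimal pair has $\delta\le\Delta$. Set $q_1=\bar p-\vartheta\delta$, $q_2=q_1+\delta$ and $p'=q_1+u$. Both levels lie in $[z_0,z_1]$, and the two displayed properties hold. If $\delta=0$, any schedule will do.

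Otherwise, let $a=u/\delta$. The projection of $a$ onto $\mathcal E_S$ lies on the boundary of the projection of $[0,1]^T$. Indeed, if it were interior, we could multiply its nonconstant harmonics by a factor above one and divide $\delta$ by that factor. A supporting hyperplane gives a nonzero $\tau\in\mathcal E_S$ such that $a_t=1$ where $\tau_t>0$ and $a_t=0$ where $\tau_t<0$. As $\tau$ has at most $2S$ zeros, at most $2S$ entries of $a$ are fractional.

Every binary rounding of $a$ has at most $2S$ jumps. Otherwise there would be $2S+2$ points, in cyclic order, with $(-1)^i\tau_{t_i}\ge0$. The evaluations at these points satisfy a nontrivial linear relation on $\mathcal E_S$. Its coefficients strictly alternate in sign, as one sees by testing it on the polynomial that vanishes at all but two neighbouring points. Then $\tau$ would vanish at all $2S+2$ points, a contradiction. Rounding $a$ with its sum $L_2$ preserved thus gives a schedule in $\mathcal H_{2S}$.

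To realize $a$ exactly, go round the day from a non-fractional step. In each fractional step, keep the current period and switch once, so that period 2 occupies the fraction $a_t$. The number of switches equals the number of jumps of the binary vector recording the period at the end of each step. That vector is a rounding of $a$, so there are at most $2S$ switches.

In item 1, all bills are unchanged. Item 2 follows from Proposition 3.3 and from (3) with $\theta_k=\chi_k=0$. ∎

## 5 The price of representability

### 5.1 Populations with spectral decay

We can now state the main result.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Suppose that $\lambda_j\le\Lambda j^{-\gamma}$ for all $j$, that $L_{\max}\le\min\{2T/3,\ T/(\eta N)\}$, and that the ladder of $\hat p$ from Lemma 4.1(2) lies within the price bounds. There is $C=C(\eta,m,\kappa,\gamma,\Lambda,\rho)$ such that, whenever $B\ge CN$ and $T\ge NB^{\gamma+1}$,*

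$$\frac1C\cdot\frac{B^{-\gamma}+\alpha}{N^2}\ \le\ \mathrm{PoR}(B)\ \le\ C\cdot\frac{B^{-\gamma}+\alpha}{N^2}.$$

*The tariff returned by Algorithm 1 from $\hat p$ attains the upper bound. Its loss is therefore within a constant factor of the loss of the best ToU tariff.*

*Proof.* We have $T\ge B^2\ge CB$, so Theorem 3.5 applies. It gives the lower bound, and shows that $F^\star_{\rm pw}$ lies between two positive constants.

By Lemma 4.1, $\Delta\le30\kappa/(\eta N)$ and $W+J+N=O(N)$, so Theorem 4.2 applies to $\hat p$. In its bound,

$$\chi=0,\qquad\beta\le1/m,\qquad\alpha\hat\omega=O(\alpha/N),\qquad B/T\le N^{-1}B^{-\gamma}.$$

Hence $\sigma=O(N^{-1}B^{-\gamma/2})$, and every term is $O(N^{-2}(B^{-\gamma}+\alpha))$. ∎

For fixed $N$, the inclusions (1) give the order $S^{-\gamma}+\alpha$ for the schedule set of [BM+26] with $S_n\equiv S$, when the theorem applies at $B=2S$ and $B=NS$. Additional subperiods improve the order of the loss until $B$ reaches about $\alpha^{-1/\gamma}$. Beyond that point, only additional price levels do.

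The rounding method of [BM+26] takes the tariff closest to the pointwise optimum in Euclidean distance, keeps its schedule, and optimizes the levels again. It can fail to use the available subperiods.

**Corollary 5.2.** *In Theorem 5.1, suppose that $\alpha=0$, that $\hat p$ has distinct entries and $P$ local maxima, and that $B\ge2PN$. Then the loss of the rounding method is at least $(B/(PN))^\gamma/C'$ times the optimal loss, where $C'$ depends on the same parameters as $C$.*

*Proof.* By (4) and item 2 of Assumption 2, $\hat p$ is the unique pointwise optimum. For any $q\in\mathcal Q$, the rearrangement inequality shows that $\|p(q,h)-\hat p\|$ is minimized by the schedule that sorts the steps by $\hat p_t$. Every superlevel set of $\hat p$ has at most $P$ components, so this schedule has at most $2PN$ subperiods and is admissible.

For the sorted schedule, the unique closest levels are the period means of $\hat p$, which are strictly increasing. Every closest tariff has these levels. By strict rearrangement, it also has the sorted schedule.

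Whatever levels are then chosen, Theorem 3.5 bounds the loss below by a constant times $N^{-2}(2PN)^{-\gamma}$. Compare with the upper bound of Theorem 5.1. ∎

### 5.2 Arbitrary populations

We finally remove the spectral hypotheses and allow a thin margin.

**Theorem 5.3.** *Let all clients be inflexible, with outside offer $p^0=c+m$ and $\beta_k=1/m$, and let $c+m/2\in\mathcal P$.*

1. *Suppose that some admissible tariff $p$ has $\operatorname{osc}(p-c)\le mH$, and that the price bounds contain $[\min c-mH,\ \max c+m(H+1)]$. Then, for every population,*
$$1-\mathrm{PoR}(B)\ge2\exp(-2-2H).$$
2. *Suppose that $c$ takes $16N$ values that are pairwise at least $2\nu m$ apart, for an integer $\nu\ge1$. Then there is a population such that, for all lengths and all $B\ge N$,*
$$1-\mathrm{PoR}(B)\le2^{-\nu}.$$

*Proof.* Let $u=(p-c)/m$ and $\varphi(v)=v\operatorname{clip}(1-v)$. Then $F(p)=m\sum_kw_k\varphi(\langle u,x_k^0\rangle)$ and $F^\star_{\rm pw}=m/4$.

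*Item 1.* Add a constant to $p$ so that $\frac12\le u\le\frac12+H$. Put $b_k=\langle u,x_k^0\rangle$ and $G(s)=\sum_kw_k\varphi(b_k-s)$. Direct integration gives $\int_{\mathbb R}\exp(2v)\varphi(v)\,dv=-\frac14+\frac12=\frac14$. Hence

$$\int_{\mathbb R}\exp(-2s)\,G(s)\,ds=\frac14\sum_kw_k\exp(-2b_k)\ge\frac14\exp(-1-2H).$$

Since $G$ vanishes for $s\le-\frac12$, the left side is at most $\frac12\exp(1)\max G$. Therefore $\max G\ge\frac12\exp(-2-2H)$. A maximizer $s$ satisfies $-\frac12<s<H+\frac12$, because $G(s)>0$. The tariff $p-ms$ is thus admissible, and it earns $mG(s)$.

*Item 2.* Let $\Omega$ be a set of $16N$ steps carrying the given costs. Create one client for each tuple $(t_1,\dots,t_\nu)\in\Omega^\nu$, all with equal weights. This client consumes energy $1/\nu$ at each $t_i$, so that $\langle u,x_k^0\rangle=b_k=\frac1\nu\sum_iu_{t_i}$.

Fix any price with at most $N$ values. Call $t\in\Omega$ *movable* if another step of $\Omega$ has the same price and a higher cost, and let $\pi(t)$ be the cheapest such step. The map $\pi$ is injective, $u_{\pi(t)}\le u_t-2\nu$, and at most $N$ steps are not movable.

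Call a tuple *regular* if at least $\nu/2$ of its coordinates are movable. The other tuples have total weight at most $2^\nu16^{-\nu/2}=2^{-\nu}$.

Applying $\pi$ to one movable coordinate turns a tuple with $b_k<1$ into a tuple with $b_k<-1$. A regular tuple allows at least $\nu/2$ such moves, and any tuple is reached by at most $\nu$ of them. So if the regular clients with $b_k<1$ have weight $w$, the clients with $b_k<-1$ have weight at least $w/2$.

Now $\varphi\le\frac14$ everywhere, $\varphi=0$ on $[1,\infty)$, and $\varphi<-1$ on $(-\infty,-1)$. It follows that

$$F(p)\le m\Big(\frac{2^{-\nu}+w}4-\frac w2\Big)\le2^{-\nu}F^\star_{\rm pw}.\qquad∎$$

To compare the two items, let $c$ be nonconstant and $\kappa$-Lipschitz, and let the lengths be equal. Take $N$ consecutive blocks, priced at their lowest cost and labelled in increasing order of price. This gives $H=\kappa/(mN)$ in item 1. If $T\ge32N\kappa/\operatorname{osc}c$, then $c$ takes $16N$ values spaced by at least $\operatorname{osc}c/(32N)$, as item 2 requires. With price bounds as in item 1, we obtain

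$$2\exp\Big(-2-\frac{2\kappa}{mN}\Big)\ \le\ \inf_{\text{populations}}\big(1-\mathrm{PoR}(B)\big)\ \le\ 2^{-\lfloor\operatorname{osc}c/(64mN)\rfloor}.$$

When $\kappa$ is comparable to $\operatorname{osc}c$ and $\operatorname{osc}c/(mN)$ is large, the two exponents have the same order.

## 6 Concluding observations and perspectives

On the class of Theorem 5.1, the price of representability is the sum of a distortion term of order $\alpha/N^2$ and a selection term of order $B^{-\gamma}/N^2$. The dependence on $\alpha$ and $N$ agrees in direction with the experiments of [BM+26]. The selection term has a consequence for design: when many subperiods are allowed and clients are inflexible, ranking the hours by their pointwise price is far from optimal, because it does not let pricing errors cancel within bills.

The results have three limitations. First, Theorem 5.1 is an order estimate on fine grids, with large constants. It certifies none of the values reported for $T=24$, although Theorem 4.3 does apply at that size. Second, the matching lower bound needs a common outside offer and a share of clients whose consumption bounds never bind, so it does not cover fully saturated load shifting. Third, for general outside options, Theorem 4.2 is useful only if a near-optimal pointwise price has moderate variation and a ladder within the price bounds.

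Two questions remain open: the exact order when load shifting saturates, and whether a calendar with many day types, each with few subperiods, can achieve the same cancellation.

## References

- [Ake70] G. A. Akerlof. The market for "lemons". *Quarterly Journal of Economics* 84 (1970).
- [AG21] N. Alon, A. Graur. Efficient splitting of necklaces. *ICALP* (2021).
- [AV01] M. Armstrong, J. Vickers. Competitive price discrimination. *RAND Journal of Economics* 32 (2001).
- [Ast21] N. Astier. Second-best pricing for incomplete market segments: application to electricity pricing. *Journal of Public Economic Theory* 23 (2021).
- [BF81] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3 (1981).
- [BM+26] A. Bulaich Mehamdi, W. van Ackooij, L. Brotcorne, S. Gaubert, Q. Jacquet. Joint design of time-of-use schedules and price levels: a bilevel model with client participation and load flexibility. arXiv:2609.15496 (2026).
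- [FJ75] S. D. Fisher, J. W. Jerome. Spline solutions to $L^1$ extremal problems in one and several variables. *Journal of Approximation Theory* 13 (1975).
- [Hog14] W. W. Hogan. Time-of-use rates and real-time prices. Working paper, Harvard University (2014).
- [JKSB20] M. R. Jacobsen, C. R. Knittel, J. M. Sallee, A. A. van Benthem. The use of regression statistics to analyze imperfect pricing policies. *Journal of Political Economy* 128 (2020).
- [JAAG24] Q. Jacquet, W. van Ackooij, C. Alasseur, S. Gaubert. Quadratic regularization of bilevel pricing problems and application to electricity retail markets. *European Journal of Operational Research* 313 (2024).
- [JL26] Y. Jin, Y. Li. Coarse price discrimination. arXiv:2611.29933 (2026).
- [KN77] M. G. Krein, A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society (1977).
- [Mac90] J. K. MacKie-Mason. Optional time-of-use pricing can be Pareto superior or Pareto inferior. *Economics Letters* 33 (1990).
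- [RS02] J.-C. Rochet, L. A. Stole. Nonlinear pricing with random participation. *Review of Economic Studies* 69 (2002).
- [SBD12] S. Sager, H. G. Bock, M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming* 133 (2012).
- [Spe85] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society* 289 (1985).
- [SW85] W. Stromquist, D. R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications* 108 (1985).
- [Wil89] R. Wilson. Efficient and competitive rationing. *Econometrica* 57 (1989).
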